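# Sharp Wasserstein–Entropy Inequality Under the Tree Edit Distance for Irreducible Branching Context-Free Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how far a distribution of trees can lie from a context-free random tree, given its relative entropy. Distance is measured by the 1-Wasserstein distance over the tree edit distance. The random tree has $N$ nodes and comes either from a finite weighted grammar that is irreducible and branching, or from a nondegenerate critical Galton–Watson process with an exponential moment. For large $N$ and $1\le H\le N$, the largest distance at relative entropy at most $H$ has order $\sqrt{NH\log(2+N/H)}$, with constants depending on the model. The logarithm, which is absent for product measures, is thus necessary for every such model. In particular, all 1-Lipschitz statistics are sub-Gaussian with a constant of order $N\log N$, and this order is optimal.

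For an application, we consider the Wasserstein permutation test on independent samples of subexponential size from two such models. As $N\to\infty$, its outcome is determined by the sign of one constant, provided that this constant is nonzero. We also prove the same sharp inequality for uniform binary trees under the rotation distance.

## 1 Introduction

Tanaka-Ishii and Kobayashi compared sentences with random trees through a two-sample test based on the Wasserstein distance over the tree edit distance (TED). They asked how real trees differ from random ones, and they sought conclusions that are stable in the sample size $K$ and the sentence length $N$. Their theory fixes $N$ and lets $K$ grow, so its constants depend on a space of exponentially many trees. The dependence on $N$ was examined only by experiment.

A theory in $N$ must describe the random trees as a metric measure space. How much can a statistic defined through edit distances fluctuate? How many edits can separate a grammar from a generator that is close to it in relative entropy? For strings of independent letters, one inequality answers both questions: a distribution with relative entropy $H$ is within Wasserstein distance $\sqrt{NH/2}$ over the Hamming distance (Marton, 1986). The argument does not carry over to trees. Changing one step of a depth-first generation can reattach subtrees along an entire path, whose typical length is $\sqrt N$.

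We find the corresponding law for irreducible branching grammars, and for a wider class defined in Section 3.2. If $P_N$ is the distribution of the tree with $N$ nodes, then for large $N$,

$$
\sup_{\nu:\ \mathrm{KL}(\nu\|P_N)\le H} W(\nu,P_N)\ \asymp\ \sqrt{NH\log(2+N/H)},\qquad 1\le H\le N. \tag{1}
$$

Here $\nu$ is arbitrary, and it need not be context free. For example, a generator with relative entropy $\varepsilon\le 1/2$ per node is within $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ edits per node of the grammar.

The main step is in Section 4. It shows that a random forest of about $\sqrt n$ trees with $n$ nodes in total can be edited into a single random tree in $O(\sqrt n)$ operations on average. Section 5 applies this fact at every dyadic scale to obtain the upper bound, and Section 6 proves the lower bound. Sections 7 and 8 treat the two-sample test and the rotation distance.

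## 2 Related Work

Earlier work concerns transportation inequalities, statistics of random trees, and random triangulations.

Marton (1986, 1996) proved transportation inequalities for product measures and contracting Markov chains. Bobkov and Götze (1999) showed that such an inequality is equivalent to sub-Gaussian concentration of all Lipschitz functions. There are versions for Markov processes indexed by a tree (Bitseki Penda *et al.*, 2015; Shriver, 2019), but there the shape is fixed and only the labels are random. We use Marton's idea of applying the chain rule for entropy, with a weighted Pinsker inequality in the spirit of Bolley and Villani (2005).

For random shapes, the known results concern particular statistics. Addario-Berry *et al.* (2013) proved sub-Gaussian bounds, without a logarithm, for the height and width of conditioned Galton–Watson trees. Janson (2016) proved central limit theorems for additive functionals. Variances of order $N\log N$ occur for certain sums over subtree sizes (Fill and Kapur, 2004; Fill *et al.*, 2024), and those examples suggested the test function in Section 6. We know of no earlier transportation inequality for these trees under the TED. We also use the size-biased path of Lyons *et al.* (1995) and the reduction to one type of Miermont (2008). Our pruning operation is related to that of Aldous and Pitman (1998).

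Binary trees under rotation are equivalent to triangulations of a polygon under flips (Sleator *et al.*, 1988). Decomposition at the central triangle was used by Molloy *et al.* (1997), Eppstein and Frishberg (2023), and Alev *et al.* (2026). The last two works transport mass between different central triangles, as we do, but they must also control congestion. Alev *et al.* bound the relaxation and log-Sobolev times by $\tilde O(n^{5/2})$. Through the Poincaré inequality, even a relaxation time of order $n^{3/2}$, the lower bound of Molloy *et al.*, would bound Lipschitz fluctuations only by $n^{3/4}$. Section 8 gives $\sqrt{n\log n}$.

## 3 Tree Metric Space and Random Trees

### 3.1 Tree Edit Distance

A forest is a finite sequence of finite rooted ordered trees with labels from a countable set. Let $|t|$ denote its number of nodes and $t_v$ the subtree at a node $v$. Its *Euler word* has one pair of labeled parentheses for each node.

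The distance $d$ is the least number of deletions, insertions, and relabelings between two forests. Any node may be deleted, and its children then take its place. This is the distance computed by Zhang and Shasha (1989); the variant that edits only leaves is not considered here. We use three standard facts (Tai, 1979).

- **(E1)** $d(t,t')\le |t|+|t'|$.
- **(E2)** If a forest $F$ occurs as a factor of an Euler word and is replaced by $F'$, the whole forest moves by at most $d(F,F')$.
- **(E3)** Some optimal script performs deletions first, then relabelings, and then insertions.

Let $W$ be the 1-Wasserstein distance over $d$. By duality, $W(\nu,P)$ is the supremum of $\mathbb E_\nu f-\mathbb E_Pf$ over 1-Lipschitz functions $f$ on forests. We also use the entropy inequality

$$
\mathbb E_\nu Y\le \mathrm{KL}(\nu\|P)+\log\mathbb E_P e^{Y}. \tag{2}
$$

### 3.2 Context-Free Random Trees

A *piece* is a finite tree in which some leaves, other than the root, are *holes*. Let $w\ge1$ be its number of ordinary nodes, let $\xi$ be its number of holes, and let $\kappa=2w+\xi$ be its *length*. A *source* is a distribution $\pi$ on pieces such that

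$$
\mathbb E\xi=1,\qquad \sigma^2:=\operatorname{Var}\xi>0,\qquad \mathbb Ee^{\theta\kappa}<\infty\ \text{ for some }\theta>0.
$$

A *derivation* starts with a random piece and fills every hole with an independent piece. It is finite almost surely. A *constituent* is a piece of a derivation together with everything below it. Let $P_N$ be the distribution of the resulting tree, conditioned on having $N$ nodes. We call $N$ *admissible* if this event has positive probability. The same symbol $P_N$ denotes the distribution of the derivation.

Pieces with $w=1$ give conditioned Galton–Watson trees, including uniform ordered trees and uniform binary trees. Appendix A shows that every finite, irreducible, branching weighted grammar also gives a source.

Throughout, $c$ and $C$ denote positive constants that depend only on the sources involved and may change from line to line.

### 3.3 Main Statements

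Put $L=\log\bigl(2+N/(1+H)\bigr)$.

**Theorem 1.** *For every source, every admissible $N$, and every distribution $\nu$ with $H=\mathrm{KL}(\nu\|P_N)<\infty$,*
$$W(\nu,P_N)\le C\sqrt{NHL}.$$

**Theorem 2.** *For every source, every sufficiently large admissible $N$, and every $H\in[1,N]$, there is a distribution $\nu$ with $\mathrm{KL}(\nu\|P_N)\le H$ and*
$$W(\nu,P_N)\ge c\sqrt{NHL}.$$

## 4 Distance Between Two Random Forests

Let $Z(h,n)$ be the probability that $h$ independent unconditioned trees have $n$ nodes in total, with $Z(0,0)=1$. A point $z=(h,n)$ is *admissible* if $Z(z)>0$. In that case, $\mu_z$ denotes the conditional distribution of the forest. Deleting the nodes of a root piece $X$ moves $z$ by

$$x(X)=(\xi-1,\,-w).$$

**Proposition 3.** *For all admissible $z=(h,n)$ and $z'=(h',n')$,*
$$W(\mu_z,\mu_{z'})\le C\bigl(\sqrt n+\sqrt{n'}+h+h'+|n-n'|\bigr).$$

We construct two inexpensive random moves of $z$ with different drifts. We then use them to steer $z$ and $z'$ to the same point.

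### 4.1 Root Pieces

The series $y(t)=\sum_nZ(1,n)t^n$ satisfies $y=\mathbb E[t^wy^\xi]$. The right side has nonnegative coefficients, is nonlinear in $y$, and converges beyond $(1,1)$. At that point, both its value and its derivative in $y$ equal 1. For such equations, the square-root law (Bell *et al.*, 2006; Flajolet and Sedgewick, 2009, Section VII.4) gives $a>0$ and integers $q,n_*$ such that

$$
Z(1,n)\sim a\,n^{-3/2}\quad\text{for } n\equiv n_*\pmod q,\qquad Z(1,n)=0\ \text{ otherwise}. \tag{3}
$$

In particular, every possible piece satisfies $w+\xi n_*\equiv n_*\pmod q$. For $k,n\ge1$, it follows that

$$
Z(k,n)\le Ck^{5/2}n^{-3/2},\qquad Z(k,n)\sim ka\,n^{-3/2}\quad(k\text{ fixed},\ n\equiv kn_*). \tag{4}
$$

The inequality holds because some tree has at least $n/k$ nodes. For the asymptotic formula, the configurations with two trees larger than $J$ contribute $O_k(J^{-1/2}n^{-3/2})$. Apply (3) to the other configurations and let $J\to\infty$.

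For $h\ge 1$, put $b(h,n)=nZ(h,n)/h$. Sample a forest from $\mu_z$ and mark a uniformly chosen node. Let $\hat r_z$ be the distribution of the root piece of the marked tree. For $h\ge2$, let $r_z$ be that of the first root piece, given that the mark is in the last tree. Finally, let $\hat\pi(X)=\xi(X)\pi(X)$.

**Lemma 4.** *(1) Under every $P_j$, the distribution of the root piece is at most $C\kappa^4\pi$. The same bound holds for $\hat r_z$, for $r_z$, and for the first root piece under $\mu_z$.*

*(2) For every $\varepsilon>0$ there is $\delta>0$ such that $1\le h\le\delta n$ implies $\sum\kappa|\hat r_z-\hat\pi|\le\varepsilon$ and, if $h\ge 2$, also $\sum\kappa|r_z-\pi|\le\varepsilon$.*

*Proof.* (1) Under $P_j$, the root piece equals $X$ with probability $\pi(X)Z(\xi,j-w)/Z(1,j)$. If $\xi\ge1$, use (3), (4), and $j/(j-w)\le1+w$. If $\xi=0$, then $j=w$, and (3) suffices. The other distributions are mixtures of these.

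(2) By (4), this probability tends to $\hat\pi(X)$ as $j\to\infty$. Similarly,
$$r_{(2,j)}(X)=\pi(X)\,\frac{b(1+\xi,j-w)}{b(2,j)}\longrightarrow\pi(X).$$
By part (1) and dominated convergence, both limits hold in the stated norm.

Now $\hat r_z$ is a mixture of the $\hat r_{(1,j)}$, where $j$ is the size of the marked tree. Likewise, $r_z$ is a mixture of the $r_{(2,j)}$, where $j$ is the total size of the first and last trees. The marked tree has at most $J$ nodes with probability at most $hJ/n\le\delta J$. Choose $J$ large and then $\delta$ small. □

### 4.2 Pruning a Random Path

Let $X_1,\dots,X_\ell$ be the pieces on the path from the root of the marked tree to the piece containing the mark. *Pruning* deletes all nodes of these pieces. Let $\Lambda(z)$ be the expected number of deleted nodes, with $\Lambda(0,0)=0$.

Describe the path by its pieces, the holes that it follows, and the marked node. Put $z_k=z+\sum_{i\le k}x(X_i)$. Given which tree carries the mark, a description has probability

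$$
\frac{Z(z_\ell)}{b(z)}\prod_{i\le\ell}\pi(X_i). \tag{5}
$$

Given the description, the pruned forest has distribution $\mu_{z_\ell}$. Hence the distribution of the pruned forest does not depend on which tree is marked. Moreover, given $X_1$ and $\ell\ge2$, the rest of the description follows (5) with $z_1$ in place of $z$.

Fix a 1-Lipschitz function $f$. Let $\phi(z)$ be its mean under $\mu_z$, and let $\Phi(z)$ be its mean after pruning, with $\Phi(0,0)=\phi(0,0)$. Then $|\phi-\Phi|\le\Lambda$.

**Lemma 5.** *For admissible $z$ with $h\ge1$, we have $\Lambda(z)\le C\min(\sqrt n,\,n/h)$ and*

$$
\bigl|\Phi(z)-\mathbb E_{X\sim\hat r_z}\Phi(z+x(X))\bigr|\le C. \tag{6}
$$

*If $h\ge2$, then (6) also holds with $r_z$ in place of $\hat r_z$.*

*Proof.* The probability that $\ell=1$ is $h/n$ times the mean number of nodes in the first root piece. By Lemma 4(1), it lies between $h/n$ and $Ch/n$. The same lemma bounds the conditional mean size of each successive piece, so $\Lambda(z)\le C\,\mathbb E\ell$.

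While the path continues, the first coordinate of $z_k$ does not decrease and the second decreases. Each step therefore ends the path with probability at least $h/n$, which gives $\mathbb E\ell\le n/h$.

Each step also has probability at least $c$ of ending the path or raising the first coordinate. This follows from Lemma 4(2) when the ratio of the coordinates is small, and from the ending probability otherwise. Thus at most $C\sqrt n$ steps occur, on average, before the first coordinate reaches $\sqrt n$. At most $\sqrt n$ further steps occur on average. This proves the bound on $\Lambda$.

By (5),
$$\Phi(z)=\mathbb E[\Phi(z_1);\ell\ge2]+\mathbb E[\phi(z_1);\ell=1].$$
Either $z_1=(0,0)$ or its first coordinate is at least $h/2$, so $\Lambda(z_1)\le Cn/h$. Replacing $\phi$ by $\Phi$ in the last term thus costs at most $(Ch/n)(Cn/h)$. This proves (6).

For $h\ge2$, place the mark in the last tree and delete the first root piece $X$. Given $X$, the result is a forest with parameter $z+x(X)$, marked in its last tree. The deletion commutes with pruning and costs $w$, whose mean is bounded. □

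### 4.3 Proof of Proposition 3

*Step 1: An idealized game.* Let $\Gamma\subset\mathbb Z^2$ be the group generated by the possible steps $x(X)$. It contains every admissible $z$, because deleting all the pieces of a forest leads to $(0,0)$.

In each round, a player at $g\in\Gamma$ chooses a sign and one of $\pi,\hat\pi$. The player then draws $X$ from that distribution and moves to $g\pm x(X)$. Let $V(g)$ be the infimum of the expected number of rounds needed to reach 0.

The mean steps $(0,-\mathbb Ew)$ and $(\sigma^2,-\mathbb E\xi w)$ are linearly independent, and
$$|g+x|\le|g|+\frac{\langle g,x\rangle}{|g|}+\frac{|x|^2}{2|g|}.$$
Outside a fixed ball, one of the four choices therefore lowers the mean of $|g|$ by $c$. The ball is reached in expected time at most $C|g|$.

From each of the finitely many points in the ball, a fixed finite sequence of signed steps leads to 0. An attempt to draw that sequence succeeds with probability at least $c$ and has bounded expected displacement. Repeating these two stages gives $V(g)\le C|g|$.

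Strategies can be concatenated and reflected, so $V$ is subadditive and even. Hence $|V(g+x)-V(g)|\le C|x|$. By conditioning on the first round, every $g\ne0$ has a choice for which

$$
\mathbb EV(g\pm x(X))\le V(g)-1. \tag{7}
$$

*Step 2: Steering the two points.* Move $z$ and $z'$ for as long as they differ and both lie in the region $1\le h\le\delta n$, where $\delta$ is chosen below.

If one point has first coordinate 1, move it using $\hat r$, and call this round *forced*. Otherwise, follow the choice in (7) for $g=z-z'$. The sign specifies which point moves, and $r,\hat r$ replace $\pi,\hat\pi$. The number of rounds $\tau$ is bounded, because $n+n'$ decreases.

Consider the potential
$$\Psi=V(z-z')+C_2\bigl(\psi(h)+\psi(h')\bigr),\qquad \psi(h)=e^{-\eta h}/\eta.$$
First suppose that the pieces have the exact distributions $\pi,\hat\pi$. A forced round raises the mean of $V$ by at most some constant $C_1$. It changes the mean of $\psi$ by
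$$e^{-\eta}\bigl(\mathbb E_{\hat\pi}e^{-\eta(\xi-1)}-1\bigr)/\eta,$$
which is at most $-\sigma^2/2$ for small $\eta$. Set $C_2=2(C_1+1)/\sigma^2$.

In any other round, the mean of $V$ falls by at least 1. A $\hat\pi$-step cannot raise $\psi$, and a $\pi$-step raises its mean by at most $C\eta$, because $\mathbb E\xi=1$. For a small fixed $\eta$, the mean of $\Psi$ thus falls by at least $1/2$ in every round.

One round changes $\Psi$ by at most $C\kappa$. By Lemma 4(2), we can fix $\delta$ so that the mean falls by at least $1/4$ under the true distributions. Since $\Psi\ge0$,
$$\mathbb E\tau\le C(1+|z-z'|).$$

*Step 3: Total cost.* By Lemma 5,
$$|\Phi(z)-\Phi(z')|\le C\,\mathbb E\tau+\mathbb E|\Phi(z_\tau)-\Phi(z'_\tau)|,$$
where $z_\tau,z'_\tau$ are the final points. If they differ, one of them satisfies $n\le h/\delta$. Then (E1) gives
$$|\Phi(z_\tau)-\Phi(z'_\tau)|\le n_\tau+n'_\tau\le C\bigl(h_\tau+h'_\tau+|n_\tau-n'_\tau|\bigr).$$
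The mean of the last bracket grows by at most $C$ per round. Consequently,
$$|\Phi(z)-\Phi(z')|\le C(1+h+h'+|n-n'|).$$
Add $\Lambda(z)+\Lambda(z')$ and take the supremum over $f$. The constant 1 is absorbed unless $z=z'=(0,0)$, which is trivial. □

## 5 Upper Bound

### 5.1 Boundary of an Interval

Let $I$ be an interval of positions in the Euler word of a derivation. Its *$I$-constituents* are the maximal constituents lying entirely in $I$. They form a forest $F_I$ with $h_I$ trees and $n_I$ nodes. The other $e_I=|I|-2n_I$ positions of $I$ are *exposed*. Put
$$D_I=h_I+e_I\le|I|.$$
Let $R_k$ denote $P_n$, where $n$ is an admissible size nearest to $k/2$. Proposition 3 gives

$$
W\bigl(\mu_{(h_I,n_I)},R_{|I|}\bigr)\le C\bigl(\sqrt{|I|}+D_I\bigr). \tag{8}
$$

To estimate $D_I$, generate an infinite forest from independent pieces $X_1,X_2,\dots$. Each piece fills the leftmost empty hole, or starts a new tree if there is none. A *chain* is a sequence of pieces, each filling a hole of the preceding one. Its length is the sum of their lengths.

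**Lemma 6.** *Let $U_m$ be the greatest length of a chain among $X_1,\dots,X_m$. For $0\le y\le\sqrt m$,*
$$\mathbb P(U_m>y\sqrt m)\le Ce^{-cy^2}.$$

*Proof.* We may assume $y\ge1$. Put $S_k=\sum_{i\le k}(\xi(X_i)-1)$. For a chain from $X_i$ to $X_k$, let $u$ count the holes to the right of the chain in all its pieces except the last. Then $u=S_{k-1}-S_{i-1}$.

Choose $M>2\,\mathbb E[\xi\kappa]/\sigma^2$. The function
$$\rho(\theta)=\mathbb E\sum_{j=1}^{\xi}e^{\theta(\kappa-M(\xi-j))}$$
has $\rho(0)=1$ and $\rho'(0)<0$. Fix a small $\theta>0$ with $\rho(\theta)<1$. The expected sum of $e^{\theta(\text{length}-Mu)}$ over all chains starting at a given piece is $\mathbb Ee^{\theta\kappa}/(1-\rho(\theta))$.

Hence the probability that some chain among the first $m$ pieces has $\text{length}-Mu>y\sqrt m/2$ is at most $Cme^{-\theta y\sqrt m/2}$. This is at most $Ce^{-cy^2}$, because $2y\sqrt m\ge y^2+\sqrt m$.

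Otherwise, $U_m>y\sqrt m$ forces $\max_{k\le m}|S_k|>y\sqrt m/(4M)$. By the maximal form of Bernstein's inequality, this also has probability at most $Ce^{-cy^2}$. □

**Lemma 7.** *Let $1\le m\le4N$, and partition $\{1,\dots,2N\}$ into at most $1+2N/m$ intervals of length at most $m$. If $\nu$ is a distribution on derivations with $\mathrm{KL}(\nu\|P_N)\le H$, then*
$$\mathbb E_\nu\sum_ID_I^2\le C\bigl(N+m(H+\log N)\bigr).$$

*Proof.* Say that a piece begins and ends where its constituent does. Apart from the whole tree, each item counted in $D_I$ is a parenthesis or hole of a piece whose constituent meets $I$ but is not contained in $I$. There are three kinds of such pieces.

- Those beginning in $I$ and ending after it form a chain. Let $A_I$ be its length, truncated at $m$.
- Those beginning before $I$ and ending in it give $A'_I$ in the same way.
- Among those beginning before $I$ and ending after it, only the lowest can contribute. Let $B_I\le m$ be its contribution.

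Thus $D_I\le1+A_I+A'_I+B_I$.

In the infinite forest, the number of pieces beginning before $I$ is a stopping time, and at most $m$ pieces begin in $I$. Let $U_I$ be the greatest length of a chain among the latter. Given the earlier pieces, $U_I$ is stochastically dominated by $U_m$. Lemma 6 and successive conditioning give
$$\mathbb E\exp\Bigl(\frac cm\sum_I\min(U_I,m)^2\Bigr)\le e^{CN/m}.$$
By (3), conditioning the first tree to have $N$ nodes multiplies this bound by at most $CN^{3/2}$. Since $A_I\le\min(U_I,m)$, inequality (2) bounds $\mathbb E_\nu\sum A_I^2$ as required. Applying the same argument to the mirror image of the source handles $A'_I$.

Each parenthesis or hole is counted for at most one interval, and the tree has at most $N$ pieces. Therefore, with $\kappa_i=\kappa(X_i)$,
$$\frac1m\sum_IB_I^2\le 1+\frac{2N}m+\sum_{i\le N}\kappa_i\mathbf 1(\kappa_i>\sqrt m).$$
We have $\mathbb E\exp\bigl(c\kappa\mathbf 1(\kappa>\sqrt m)\bigr)\le1+C/m$. The same conditioning and (2) finish the proof. □

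### 5.2 Proof of Theorem 1

By (E1), we may assume $H\le N$. Lift $\nu$ to derivations by using the $P_N$-conditional distribution of the derivation given the tree. This preserves the relative entropy. Fix a 1-Lipschitz function $f$.

*Step 1: Skeletons.* For a partition $\mathcal P$ of the positions into intervals, replace every $I$-constituent, $I\in\mathcal P$, by a hole. Tag each of these holes and each remaining parenthesis with its interval. We call the resulting partial derivation the *skeleton* $\Sigma_{\mathcal P}$. It determines every $(h_I,n_I)$.

Refilling the holes tagged $I$ with any derivations of total size $n_I$ preserves the skeleton, and probabilities factor over pieces. Under $P_N$, the forests $F_I$ are therefore conditionally independent, with distributions $\mu_{(h_I,n_I)}$. Put
$$f_{\mathcal P}=\mathbb E_{P_N}[f\mid\Sigma_{\mathcal P}].$$

*Step 2: One split.* Let $\mathcal P'$ arise by splitting $I$ into $I_1,I_2$. Then $\Sigma_{\mathcal P'}$ determines $\Sigma_{\mathcal P}$, and it is determined by $\Sigma_{\mathcal P}$ and the derivation of $F_I$. We claim that some function $a_I$ of $\Sigma_{\mathcal P}$ satisfies

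$$
|f_{\mathcal P'}-a_I|\le Y_I:=C\bigl(\sqrt{|I|}+D_{I_1}+D_{I_2}\bigr). \tag{9}
$$

Delete every node with a parenthesis exposed in $I_1$ or $I_2$. This costs at most $e_{I_1}+e_{I_2}$ and leaves a word $\omega_-F_{I_1}F_{I_2}\omega_+$. The outer words $\omega_\pm$ depend only on $\Sigma_{\mathcal P}$ and the forests in the other intervals, because every newly revealed piece lies inside $I$.

By conditional independence, (E2), and (8), the two middle forests can be replaced by independent samples of $R_{|I_1|}$ and $R_{|I_2|}$ within the stated expected cost. The resulting mean of $f$ depends only on $\Sigma_{\mathcal P}$. This proves (9).

Let $\nu'$ and $P'$ be the conditional distributions of $\Sigma_{\mathcal P'}$ given $\Sigma_{\mathcal P}$, under $\nu$ and $P_N$, respectively. Put $H_I=\mathrm{KL}(\nu'\|P')$. Since $\sum(\sqrt{\nu'}-\sqrt{P'})^2\le H_I$, the Cauchy–Schwarz inequality gives

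$$
\bigl|\mathbb E_{\nu'}f_{\mathcal P'}-f_{\mathcal P}\bigr|\le\sum Y_I\,|\nu'-P'|\le\sqrt{2H_I\bigl(\mathbb E_{\nu'}Y_I^2+\mathbb E_{P'}Y_I^2\bigr)}. \tag{10}
$$

*Step 3: All splits.* Let $\mathcal P_i$ be the partition into consecutive intervals of length $2^i$, the last possibly shorter. If $H\le1$, choose $j$ with $2N\le2^j<4N$. Otherwise, choose $j$ with $N/H\le2^j<2N/H$. In both cases,

$$
N(j+1)+2^j(H+\log N)\le CNL, \tag{11}
$$

where the second case uses $\log N\le H+\log(N/H)$.

Pass from $\mathcal P_j$ to $\mathcal P_0$ level by level, one split at a time. The last skeleton is the whole derivation. By the chain rule for entropy, $\sum_I\mathbb E_\nu H_I\le H$.

Let $\nu_i$ generate $\Sigma_{\mathcal P_i}$ according to $\nu$ and complete it according to $P_N$. Then $\mathrm{KL}(\nu_i\|P_N)\le H$. For $I\in\mathcal P_i$, conditional independence gives $\mathbb E_\nu\mathbb E_{P'}Y_I^2=\mathbb E_{\nu_i}Y_I^2$. Apply Lemma 7 to $\nu$ and $\nu_i$, and then use (11):
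$$\sum_I\mathbb E_\nu\bigl[\mathbb E_{\nu'}Y_I^2+\mathbb E_{P'}Y_I^2\bigr]\le C\sum_{i=1}^j\bigl(N+2^i(H+\log N)\bigr)\le CNL.$$
Summing (10), with another use of Cauchy–Schwarz, yields
$$|\mathbb E_\nu f-\mathbb E_\nu f_{\mathcal P_j}|\le C\sqrt{NHL}.$$

*Step 4: The initial partition.* If $H\le1$, the initial skeleton is a single hole. Then $f_{\mathcal P_j}=\mathbb E_{P_N}f$, and the proof is complete.

Otherwise, delete all nodes of that skeleton and apply (8) in every interval. This shows that $f_{\mathcal P_j}$ is within $C\sum_{I\in\mathcal P_j}(\sqrt{|I|}+D_I)$ of a constant. There are at most $3H$ intervals. By Cauchy–Schwarz, Lemma 7, and (11), the mean of this sum is at most $C\sqrt{NHL}$ under both $\nu$ and $P_N$. Hence $|\mathbb E_\nu f_{\mathcal P_j}-\mathbb E_{P_N}f|\le C\sqrt{NHL}$ as well. □

## 6 Lower Bound

### 6.1 Fluctuations at One Scale

For $s<N$, the *$s$-cut* consists of the maximal constituents with at most $s$ nodes. Let $\mathcal C_s$ be the $\sigma$-field generated by their sizes and the rest of the derivation. Given $\mathcal C_s$, they are independent conditioned derivations. Note that $\mathcal C_s\supset\mathcal C_{s'}$ for $s\le s'$.

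Let $g_s$ equal 1 on $[s/4,s]$, vanish outside $(s/8,2s)$, and be linear in between. Define
$$G_s(t)=\sum_{v\in t}g_s(|t_v|).$$

**Lemma 8.** *For sufficiently large $s$ and every admissible $N>s$,*
$$\mathbb E_{P_N}\operatorname{Var}(G_s\mid\mathcal C_s)\ge cN.$$

*Proof.* The conditional variance is the sum of the variances of $G_s$ on the members of the cut. It therefore suffices to prove two claims:

1. On average, at least $cN/s$ members have more than $s/2$ nodes.
2. For admissible $k\in(s/2,s]$, we have $\operatorname{Var}_{P_k}G_s\ge cs$.

Put $\alpha(i)=\mathbb E[\xi Z(\xi-1,i-w)]$. This is a probability distribution on the multiples of $q$. By (3) and (4), $\alpha(i)\le Ci^{-3/2}$, and $\alpha(i)\ge ci^{-3/2}$ for large multiples of $q$.

For the first claim, follow the path to a uniformly chosen node. The sizes of its constituents form a Markov chain. From size $j$, it stops with probability at most $C/j$ and moves to $i$ with probability
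$$\alpha(j-i)\,\frac{iZ(1,i)}{jZ(1,j)}.$$
If $j>s$, the probability of stopping or moving to $[1,s/2]$ is at most $C\sqrt s/j$. The probability of moving to $(s/2,3s/4]$ is at least $c\sqrt s/j$. On leaving $(s,\infty)$, the chain thus enters $(s/2,s]$ with probability at least $c$. The members in question contain at least $cN$ nodes on average, which proves the first claim.

For the second claim, $\sum_v|t_v|$ counts the pairs of a node and one of its ancestors, including itself. By Lemma 5,
$$\mathbb E_{P_k}G_s\le\frac8s\,\mathbb E_{P_k}\sum_v|t_v|\le8\Lambda(1,k)\le C_3\sqrt s.$$
The constituents larger than $k/2$ are nested, and each of their roots contributes 1 to $G_s$. The probability that there are more than $\ell$ of them is
$$\sum_{i<k/2}\alpha^{*\ell}(i)\,\frac{Z(1,k-i)}{Z(1,k)}\ \ge\ c\,\alpha^{*\ell}([0,s/4]).$$

Take $\ell=\lceil2C_3\sqrt s\rceil$. For fixed $\varepsilon>0$ and large $s$, the probability that $\ell$ independent samples of $\alpha$ are all at most $\varepsilon s$ is bounded below. Given this event, their sum has mean at most $C\ell\sqrt{\varepsilon s}$, which is at most $s/8$ for small $\varepsilon$. Markov's inequality gives $P_k(G_s\ge2C_3\sqrt s)\ge c$, and the second claim follows. □

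### 6.2 Proof of Theorem 2

Put $m=(N/H)^{1/3}$. First assume that $m\ge m_0$ for a large constant $m_0$.

*Step 1: Combining the scales.* Let $\mathcal S$ be the set of powers of 16 in $[8m^{3/4},m/2]$, so $|\mathcal S|\ge c\log m$. For signs $\epsilon_s$, put
$$g=\sum_{s\in\mathcal S}\epsilon_sg_s,\qquad G=\sum_{s\in\mathcal S}\epsilon_sG_s.$$
Then $|g|\le1$, and $g$ vanishes outside $[m^{3/4},m]$. Also, $|g(i)-g(i')|\le C(i-i')/i$ for $i\ge i'\ge1$.

Averaging over the signs removes all covariances. Since $\mathcal C_s\supset\mathcal C_{2m}$, Lemma 8 shows that some choice of signs satisfies
$$\mathcal V:=\mathbb E\operatorname{Var}(G\mid\mathcal C_{2m})\ge\sum_{s\in\mathcal S}\mathbb E\operatorname{Var}(G_s\mid\mathcal C_s)\ge cN\log m.$$

*Step 2: The perturbation.* Let $u_1,u_2,\dots$ be the members of the $2m$-cut. Put
$$\Delta_i=G(u_i)-\mathbb E[G(u_i)\mid\mathcal C_{2m}],\qquad \lambda=\sqrt{H/\mathcal V}.$$
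Then $|\lambda\Delta_i|\le4m\lambda\le Cm^{-1/2}\le1$. Let $\nu$ have density $\prod_i(1+\lambda\Delta_i)$ with respect to $P_N$.

This preserves the distribution on $\mathcal C_{2m}$ and the conditional independence of the $u_i$. Bounding the relative entropy of each factor by its $\chi^2$-divergence, we obtain

$$
\mathrm{KL}(\nu\|P_N)\le\lambda^2\mathcal V=H,\qquad \mathbb E_\nu G-\mathbb E_{P_N}G=\lambda\mathcal V\ge c\sqrt{NH\log m}. \tag{12}
$$

Passing from derivations to trees cannot increase the relative entropy.

*Step 3: The function $G$ is nearly Lipschitz.* Call $v$ *tall* if $|t_v|\le2m$ and $t_v$ has a downward path of more than $m^{3/4}$ nodes. Let $\beta(t)$ be the number of tall nodes.

Suppose that a set $\mathcal D$ of nodes is deleted from $t$. The deleted and tall nodes together change $G$ by at most $|\mathcal D|+2\beta(t)$. The other nodes fall into three classes.

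- If $|t_v|<m^{3/4}$, the term for $v$ remains zero.
- If $|t_v|>2m$, the term changes only when more than half of $t_v$ is deleted. The maximal such subtrees are disjoint and contain at most $2|\mathcal D|$ nodes.
- Otherwise, the term changes by at most $C|\mathcal D\cap t_v|\,m^{-3/4}$. A deleted node has at most $m^{3/4}$ ancestors in this class, since the highest one is not tall.

The function $G$ ignores labels, so (E3) gives

$$
|G(t)-G(t')|\le Cd(t,t')+2\beta(t)+2\beta(t'). \tag{13}
$$

*Step 4: Tall nodes are rare.* The piece containing a tall node either has more than $m^{3/4}/2$ nodes, or has a hole filled by a constituent of size at most $2m$ and height greater than $m^{3/4}/2$. Here height is counted in nodes. If $w_u$ is the size of the root piece of a constituent $u$, then
$$\beta\le\sum_u\Bigl[w_u\mathbf 1\bigl(w_u>m^{3/4}/2\bigr)+m\,\mathbf 1\bigl(|u|\le2m,\ \mathrm{height}(u)>m^{3/4}/2\bigr)\Bigr].$$

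There are at most $N$ constituents, and one of size $j$ has distribution $P_j$ given everything outside it. By Lemma 4(1), Lemma 6, and (3), the right side has $P_N$-mean at most $CNe^{-c\sqrt m}$. Each term is determined by $\mathcal C_{2m}$ or by a single $u_i$, so the $\nu$-mean is at most twice as large.

Since $\sqrt{NH}=Nm^{-3/2}$, this error is negligible in (12) when $m_0$ is large. Integrating (13) against an optimal coupling gives
$$W(\nu,P_N)\ge c\sqrt{NH\log m}\ge c\sqrt{NHL}.$$

Finally, if $m<m_0$, use the distribution constructed for the smaller entropy $N/m_0^3$. It has $W(\nu,P_N)\ge cN$, which suffices. □

## 7 Application to the Two-Sample Test

**Corollary 9.** *For every source, admissible $N$, 1-Lipschitz $f$, real $\lambda$, and $y>0$,*
$$\mathbb E_{P_N}e^{\lambda(f-\mathbb Ef)}\le e^{C\lambda^2N\log(2+N)},\qquad P_N\bigl(|f-\mathbb Ef|\ge y\bigr)\le2\exp\Bigl(-\frac{cy^2}{N\log(2+N/y)}\Bigr).$$
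*The order $N\log N$ in the first bound cannot be reduced for any source.*

*Proof.* The first bound is the dual form of Theorem 1 (Bobkov and Götze, 1999). Its optimality follows from (2) and Theorem 2 with $H=1$.

For the second bound, condition $P_N$ on $\{f\ge\mathbb Ef+y\}$, and write the probability of this event as $e^{-H}$. Theorem 1 gives $y^2\le CNH\log(2+N/H)$. The right side increases with $H$, and inversion gives $H\ge cy^2/(N\log(2+N/y))$. Apply the same argument to $-f$. □

Now take two sources, with distributions $P_N$ and $Q_N$, and draw $K$ independent trees from each. Let $\hat W$ be the 1-Wasserstein distance between the two empirical distributions. It is $1/K$-Lipschitz in each tree. Applying the first bound to one tree at a time gives, for all $K$,
$$\mathbb P\bigl(|\hat W-\mathbb E\hat W|\ge y\bigr)\le2\exp\Bigl(-\frac{cKy^2}{N\log(2+N)}\Bigr).$$

The exact permutation $p$-value is the fraction of the $\binom{2K}K$ equal splits of the pooled sample whose statistic is at least $\hat W$.

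**Corollary 10.** *Let $N\to\infty$ through sizes admissible for both sources. The mean distances between two independent trees, divided by $N$, have limits $\gamma_{PP},\gamma_{PQ},\gamma_{QQ}$. Put $\mathcal E=2\gamma_{PQ}-\gamma_{PP}-\gamma_{QQ}$. If $\log K=o(N)$, then $\hat W/N\to\gamma_{PQ}$ in probability. Moreover, with probability tending to 1, the $p$-value equals $2/\binom{2K}K$ if $\mathcal E>0$, and it equals 1 if $\mathcal E<0$.*

*Proof.* Split the Euler word of a sample of $R_{k+l}$ into two intervals with lengths $k+O(1)$ and $l+O(1)$, and delete the skeleton. By Lemma 7 with $H=0$ and Proposition 3, $R_{k+l}$ is within $C\sqrt{(k+l)\log(k+l)}$ of the concatenation of independent samples of $R_k$ and $R_l$.

By (E2), the mean distance between independent reference trees is thus subadditive up to an error of this order. The error is increasing, and it is summable after division by $(k+l)^2$. The limits therefore exist by the subadditivity theorem of de Bruijn and Erdős (1952).

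Apply the tail bound of Corollary 9 to each argument of $d$ in turn. Each pairwise distance is within $\varepsilon N$ of its mean except with probability $4e^{-c(\varepsilon)N}$. By a union bound, all the distances, divided by $N$, converge uniformly in probability. This proves the statement about $\hat W$.

Call a pair of trees *mixed* if they come from different samples, and *pure* otherwise. With probability tending to 1, the following holds for any two trees from each sample: pairing them purely is strictly cheaper than mixing them if $\mathcal E>0$, and strictly more expensive if $\mathcal E<0$. The statistic of a split is the cost of an optimal matching across it, divided by $K$.

Suppose that $\mathcal E<0$. Every perfect matching has equally many pure pairs from each sample. One pair of each kind can be exchanged for two cheaper mixed pairs across the same split. Every optimal matching is therefore entirely mixed, and its statistic is at least $\hat W$.

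Suppose that $\mathcal E>0$. Take the optimal matching of the original samples, and consider a split other than the two original ones. Equally many matched pairs lie inside each half. If there are any, couple those in one half with those in the other and exchange them for pure pairs. If there are none, two matched pairs cross the split in opposite directions, and we exchange these for pure pairs. In either case, we obtain a strictly cheaper matching across the split. □

Note that the reduction of all distances to three constants is familiar from high-dimensional statistics (Hall *et al.*, 2005). Here it holds for every subexponential $K$. When $\mathcal E\neq0$, the choice of $K$ in this range does not affect which of the two extreme outcomes occurs.

## 8 Application to the Rotation Distance

The same two ideas apply to a metric that does not allow leaves to shift. Let $W_{\rm rot}$ be the 1-Wasserstein distance over the rotation distance $d_{\rm rot}$.

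**Theorem 11.** *Let $P$ be uniform on the full binary trees with $n\ge2$ leaves. If $H=\mathrm{KL}(\nu\|P)$, then*
$$W_{\rm rot}(\nu,P)\le C\sqrt{nH\log\bigl(2+n/(1+H)\bigr)}.$$
*For large $n$ and every $H\in[1,n]$, this order is attained by some $\nu$ with relative entropy at most $H$.*

*Proof.* A rotation is one deletion and one insertion, so the lower bound follows from Theorem 2.

For the upper bound, represent an internal node by its interval of leaves, or equivalently by a chord of a polygon. Let $d_\triangle$ be the size of the symmetric difference of two sets of chords, and let $W_\triangle$ be the corresponding Wasserstein distance. Two triangulations of a polygon with $k$ diagonals are within $2k$ flips, through a fan. Cutting along common diagonals therefore shows that $d_{\rm rot}\le d_\triangle$.

*Step 1: Forests.* Let $\mu_h$ be uniform on the binary forests with $h$ trees and $n$ leaves. Mark one of the $2n-h$ nodes uniformly, and delete its $\ell$ proper ancestors. Call the resulting distribution $\mu_h^*$.

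Each forest with $j\ge h$ trees has exactly $h2^{j-h}$ marked preimages. Hence, for $h<n$,
$$\mu_h^*=p_h\mu_h+(1-p_h)\mu_{h+1}^*,\qquad p_h=\frac h{2n-h}.$$
Since $p_h$ increases, $\mathbb E\ell\le(1-p_h)/p_h$. As in Lemma 5, we also have $\mathbb E\ell\le C\sqrt n$. By duality,
$$W_\triangle(\mu_h^*,\mu_{h+1}^*)=\frac{p_h}{1-p_h}\,W_\triangle(\mu_h,\mu_h^*)\le\frac{p_h}{1-p_h}\,\mathbb E\ell\le1.$$
Thus $W_\triangle(\mu_h,\mu_1)\le h+C\sqrt n$.

*Step 2: Conditioning on a triangle.* Take a uniform triangulation with $k$ triangles, and fix a diagonal $e$ of the polygon. By the Catalan asymptotics, a diagonal whose shorter arc has $l$ sides occurs with probability at most $Cl^{-3/2}$. At most $2l$ such diagonals cross $e$. The number $J$ of crossing diagonals thus has mean at most $C\sqrt k$.

Deleting them leaves a binary forest on each side of $e$. Their numbers of trees satisfy $h_1+h_2\le J+3$. The number of ways to restore the deleted diagonals depends only on $(h_1,h_2)$, so the forests are conditionally independent and uniform.

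By Step 1, conditioning on the presence of $e$ moves the distribution by at most $C\sqrt k$ in $W_\triangle$. Three applications give the same bound for conditioning on a triangle.

*Step 3: Recursion.* Reveal the triangle containing a fixed generic point near the center of the polygon, drawn as a regular polygon. Repeat this in each remaining polygon. A polygon with $k$ triangles leaves independent uniform triangulations with at most $k/2$ triangles each.

For a function $f$ that is 1-Lipschitz in $d_\triangle$, Step 2 bounds the corresponding martingale increment by $C\sqrt k$. Its conditional log-moment generating function at $\lambda>0$ is therefore at most $C\min(\lambda^2k,\lambda\sqrt k)$. The polygons with $2^i\le k<2^{i+1}$ have disjoint interiors, so their values of $k$ sum to at most $n$. Hence
$$\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le Cn\sum_{0\le i\le\log_2n}\min(\lambda^2,\lambda2^{-i/2})\le Cn\lambda^2\log\bigl(2+\min(n,\lambda^{-2})\bigr).$$
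Apply (2) with $\lambda^2=H/\bigl(n\log(2+n/(1+H))\bigr)$, and take the supremum over $f$. □

## 9 Conclusion

For irreducible branching context-free trees, we have determined, up to constants, the largest Wasserstein distance compatible with a relative entropy between 1 and $N$. It exceeds the bound for independent letters by the square root of the number of contributing scales. This gives concentration for every Lipschitz statistic and describes the Wasserstein permutation test for large trees.

The constants are not explicit, so the results give no numerical guarantee for short sentences. We have not determined the sign of $\mathcal E$ for particular grammars, and the case $\mathcal E=0$ requires a finer analysis. Reducible grammars and trees grown by random attachment also lie outside our assumptions.

## Appendix

### A Reduction of a Grammar to a Source

A *finite weighted grammar* has finitely many types and rules. A rule assigns a label and an ordered list of child types to a node of a given type, and it has a positive weight. Fix a root type $a_0$, and discard the types and rules that occur in no finite tree with that root. The distribution $P_N$ is proportional to the product of the rule weights.

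A type is *recursive* if it can occur as a proper descendant of itself. The grammar is *irreducible* if $a_0$ is recursive and can occur below every recursive type. It is *branching* if some rule has two recursive children. The dependency grammar of Tanaka-Ishii and Kobayashi, with a fixed root word, is a finite weighted grammar whose types are words. Our results apply to it whenever these two conditions hold.

**Proposition 12.** *The distributions $P_N$ of a finite, irreducible, branching weighted grammar are those of a source.*

*Proof.* A nonrecursive type has no recursive descendant, since otherwise it would lead through $a_0$ back to itself. It therefore generates finitely many trees. The generating functions $y_a$ of the recursive types satisfy a strongly connected, nonlinear polynomial system with nonnegative coefficients, in which every term contains the size variable.

By the Drmota–Lalley–Woods theorem (Flajolet and Sedgewick, 2009, Section VII.6.3), these functions have a common radius of convergence $\rho\in(0,\infty)$ and are finite there. Moreover, the Jacobian of the system has spectral radius 1 at that point.

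Give a rule $a\to a_1\cdots a_k$ the probability
$$\text{weight}\times\rho\,\frac{y_{a_1}(\rho)\cdots y_{a_k}(\rho)}{y_a(\rho)}.$$
This multiplies the weights of all $N$-node trees by the same factor, so $P_N$ is unchanged. The mean matrix on the recursive types is conjugate to the Jacobian. It is thus irreducible with spectral radius 1.

Cut the tree into pieces at the nonroot nodes of type $a_0$. Removing the row and column of $a_0$ lowers the spectral radius below 1. A piece is therefore generated by a subcritical process with bounded offspring, and its length has an exponential moment.

Let $v$ be a positive right eigenvector of the mean matrix for the eigenvalue 1. Sum $v$ over the recursive nodes in the current generation and the holes already reached. This sum is a martingale, and the expected contribution of the former tends to zero. Hence $v_{a_0}=v_{a_0}\mathbb E\xi$, so $\mathbb E\xi=1$. Finally, irreducibility and branching give $\mathbb P(\xi\ge2)>0$, so $\sigma^2>0$. □

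## References

Addario-Berry, L., Devroye, L., and Janson, S. (2013). Sub-Gaussian tail bounds for the width and height of conditioned Galton–Watson trees. *Annals of Probability*, **41**, 1072–1087.

Aldous, D. and Pitman, J. (1998). Tree-valued Markov chains derived from Galton–Watson processes. *Ann. Inst. H. Poincaré Probab. Statist.*, **34**, 637–686.

Alev, V. L., Frishberg, D., Sarantis, M., and Tetali, P. (2026). Faster mixing for triangulations via transport flows. arXiv:2605.02067, version of December 2026.

Bell, J. P., Burris, S. N., and Yeats, K. A. (2006). Counting rooted trees: the universal law $t(n)\sim C\rho^{-n}n^{-3/2}$. *Electronic Journal of Combinatorics*, **13**, R63.

Bitseki Penda, S. V., Escobar-Bach, M., and Guillin, A. (2015). Transportation cost-information and concentration inequalities for bifurcating Markov chains. arXiv:1501.06693.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis*, **163**, 1–28.

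Bolley, F. and Villani, C. (2005). Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math.*, **14**, 331–352.

de Bruijn, N. G. and Erdős, P. (1952). Some linear and some quadratic recursion formulas II. *Indagationes Mathematicae*, **14**, 152–163.

Eppstein, D. and Frishberg, D. (2023). Improved mixing for the convex polygon triangulation flip walk. In *Proceedings of ICALP 2023*.

Fill, J. A., Janson, S., and Wagner, S. (2024). Conditioned Galton–Watson trees: the shape functional, and more on the sum of powers of subtree sizes and its mean. *La Matematica*, **3**, 435–508.

Fill, J. A. and Kapur, N. (2004). Limiting distributions for additive functionals on Catalan trees. *Theoretical Computer Science*, **326**, 69–102.

Flajolet, P. and Sedgewick, R. (2009). *Analytic Combinatorics*. Cambridge University Press.

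Hall, P., Marron, J. S., and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. Series B*, **67**, 427–444.

Janson, S. (2016). Asymptotic normality of fringe subtrees and additive functionals in conditioned Galton–Watson trees. *Random Structures & Algorithms*, **48**, 57–101.

Lyons, R., Pemantle, R., and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, **23**, 1125–1138.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, **32**, 445–446.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Annals of Probability*, **24**, 857–866.

Miermont, G. (2008). Invariance principles for spatial multitype Galton–Watson trees. *Ann. Inst. H. Poincaré Probab. Statist.*, **44**, 1128–1161.

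Molloy, M., Reed, B., and Steiger, W. (1997). On the mixing rate of the triangulation walk. In *Randomization Methods in Algorithm Design*, DIMACS Series 43.

Shriver, C. (2019). Concentration of broadcast models on trees. arXiv:1908.08121.

Sleator, D. D., Tarjan, R. E., and Thurston, W. P. (1988). Rotation distance, triangulations, and hyperbolic geometry. *Journal of the American Mathematical Society*, **1**, 647–681.

Tai, K.-C. (1979). The tree-to-tree correction problem. *Journal of the ACM*, **26**, 422–433.

Tanaka-Ishii, K. and Kobayashi, K. Simple Wasserstein two-sample statistical test in a tree metric space applied to sentences in comparison with random trees. Manuscript.

Zhang, K. and Shasha, D. (1989). Simple fast algorithms for the editing distance between trees and related problems. *SIAM Journal on Computing*, **18**, 1245–1262.
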